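# Construction of Non-Degenerate Symmetric PCA Objective Functions with the Fewest Critical Points up to an Exponential Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rules for principal component analysis (PCA) can be obtained by maximizing an objective function over $m$ orthonormal weight vectors in $\mathbb R^n$. We assume distinct eigenvalues of the covariance matrix. The traditional objective function then has only non-degenerate critical points, but it needs a different weight factor in each unit. Möller (2020a) suggested a fully symmetric objective function, invariant under permutations and sign changes of the weight vectors. Its local maxima are still the principal eigenvectors, but for $m\ge3$ it has infinitely many other critical points.

We determine how far this number can be reduced, up to a factor exponential in $m$. We construct fully symmetric objective functions with only non-degenerate critical points and no local maxima other than the principal eigenvectors. If the function must be invariant under rotations of the input space, the smallest possible number of critical points is $2^{\Theta(m)}m!$ times that of the traditional function. If all units may share a fixed reference vector which is orthogonal to no eigenvector, the factor lies between $\sqrt{m!}$ and $2^{7m}\sqrt{m!}$, and for $m=n$ it is $2^{\Theta(m)}\sqrt{m!}$. The last result also gives the growth of the Morse number and of the total mod 2 Betti number of the real unordered flag manifold. The constructions prove existence and do not provide cheap learning rules.

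## 1 Introduction

Neural learning rules for PCA go back to Oja (1982). To extract several eigenvectors, the classical networks distinguish between their units, either by a position in a deflation chain (Sanger, 1989) or by individual weight factors (Brockett, 1991; Oja et al., 1992; Xu, 1993). Without such a distinction, maximizing the summed variance only yields the principal subspace (Oja, 1989).

Möller (2020a) showed that the distinction is unnecessary. The sum of the *squared* variances treats all units alike and has its local maxima at the principal eigenvectors. The price is a set of additional critical points, whose structure that work leaves open and near which learning is slow. A modified objective function (Möller, 2020b) speeds up learning but retains all of them.

Our goal is to find out how much of this price is due to the particular function and how much to the symmetry. We ask for a fully symmetric objective function with the correct local maxima and with as few critical points as possible, all of them non-degenerate. The answer depends on whether the function may use a fixed direction of the input space. Up to exponential factors, symmetry multiplies the number of critical points by $m!$ if it may not, and by $\sqrt{m!}$ if it may. Our main contribution is the two constructions which attain these numbers. The lower bounds are short applications of classical symmetry arguments (Floyd, 1952; Michel, 1971).

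The closest earlier work concerns the manifold of unordered orthonormal frames. Blagojević and Karasev (2012) determined its Lusternik–Schnirelmann category, which gives a polynomial lower bound on the number of critical classes. Weber and Wojciechowski (2016) used category and Morse theory on this manifold to count Auerbach bases. For $m=n$, Guerra et al. (2023) computed the mod 2 cohomology for $m\le5$, and Guerra and Jana (2023) gave the stable cohomology and an algorithm for each fixed $m$. Ayzenberg and Sorokin (2022) used Betti numbers as obstructions to diagonalizing flows on sparse matrices. We know of no earlier construction which attains either of the growth rates above.

Section 4 describes the objective functions and states the results. Section 5 reduces the constructions to $m=n$. Section 6 removes the symmetry one row at a time, using reflection groups. Section 7 bounds twisted homology and then cancels critical points in pairs. Section 8 gives the lower bounds and section 9 the learning rules. Auxiliary statements are collected in the appendix.

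## 2 Abbreviations

**PCA** Principal Component Analysis

**SI** special case of a fully symmetric, isotropic objective function

**SA** special case of a fully symmetric objective function which may use an anchor vector

## 3 Notation

Let $1\le m\le n$. The covariance matrix is $C=V\Lambda V^T$, with orthonormal eigenvectors $v_i$ in the columns of $V$ and eigenvalues
$$\lambda_1>\dots>\lambda_n>0. \tag{1}$$
The weight matrix $W=(w_1,\dots,w_m)$ lies on the Stiefel manifold $\mathrm{St}(n,m)=\{W:W^TW=I_m\}$. Critical points always refer to this manifold. We write $A=V^TW$ and $O(m)=\mathrm{St}(m,m)$.

$\Xi$ denotes a diagonal matrix with entries $\pm1$. $B_m$ is the group of the $2^mm!$ signed permutation matrices. The *class* of $W$ is $\{WP:P\in B_m\}$. The classes in $O(m)$ form the unordered flag manifold $X_m=O(m)/B_m$, which is closed and connected. The symmetric group $S_k$ acts on $E_k=\{x\in\mathbb R^k:\sum_ix_i=0\}$.

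A *Morse function* is a smooth function whose Hessian is non-singular at every critical point. The *index* of a critical point is the number of negative eigenvalues of the Hessian. For a *Morse–Bott function*, the critical set is a disjoint union of closed submanifolds, and the Hessian is non-singular normal to them.

For a Euclidean space $E$ of dimension $d$, let $\mathrm{Fl}(E)$ be the manifold of ordered $d$-tuples of orthogonal lines (flags). For a finite group $\Gamma$ acting orthogonally on $E$, we put
$$\nu(\Gamma,E)=\frac1{d!}\,\min_f\ \#\{\text{critical points of }f\},$$
where $f$ runs over the $\Gamma$-invariant Morse functions on $\mathrm{Fl}(E)$. For $d\le1$ we have $\nu=1$.

## 4 Objective Functions for PCA

An objective function $J(W,C)$ is assumed to be smooth in $W$. We call it

- *fully symmetric* if $J(WP,C)=J(W,C)$ for all $P\in B_m$;
- *isotropic* if $J(QW,QCQ^T)=J(W,C)$ for all $Q\in O(n)$;
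- *regular* at $C$ if $J(\cdot,C)$ is a Morse function whose local maxima are exactly the class of $(v_1,\dots,v_m)$.

### 4.1 Traditional Objective Function

The function $\frac12\sum_j\theta_jw_j^TCw_j$ with distinct $\theta_j>0$ has $\binom nm2^mm!$ critical points, namely the ordered selections of signed eigenvectors. We use this number as our unit. For a fully symmetric $J$ and a given $C$, we define the *overhead*
$$\kappa=\frac{\#\{\text{critical points}\}}{\binom nm2^mm!}=\frac{\#\{\text{critical classes}\}}{\binom nm}.$$

### 4.2 Möller's Objective Function

The function $\frac14\sum_j(w_j^TCw_j)^2$ is fully symmetric and isotropic. For $m\ge3$ its overhead is infinite, as the following elementary instance of the theorem of Horn (1954) shows.

Let $\bar\lambda=(\lambda_1+\lambda_2+\lambda_3)/3$. The span of $v_1,v_2,v_3$ contains infinitely many unit vectors $w_1$ with $w_1^TCw_1=\bar\lambda$. On the plane orthogonal to $w_1$ in this span, the quadratic form of $C$ has trace $2\bar\lambda$. The bisectors $w_2,w_3$ of its principal axes therefore have variance $\bar\lambda$ as well. We put $w_j=v_j$ for $j>3$.

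Then $CW=WS$ with $S=W^TCW$, and $S$ commutes with its diagonal part $D$. The gradient $CWD=W(SD)$ is normal to the Stiefel manifold, since $SD$ is symmetric. The term added by Möller (2020b) contributes a multiple of $WS^2$, which is also normal.

### 4.3 Special Cases

**Theorem 1 (special case SI).** *Let $1\le m\le n$.*

*(a) There is a smooth, fully symmetric, isotropic objective function, defined for all $C$ satisfying (1), which is regular at each such $C$ and has*
$$\kappa\le2^{33m}\,m!.$$

*(b) Every fully symmetric, isotropic objective function has, at each such $C$,*
$$\kappa\ge2^{\,m-(1+\log_2m)^3}\,m!.$$

**Theorem 2 (special case SA).** *Let $1\le m\le n$.*

*(a) Fix an anchor vector $b\ne0$. There is a smooth, fully symmetric objective function, defined for all $C$ satisfying (1) and $v_i^Tb\ne0$ for all $i$, which is regular at each such $C$ and has*
$$\kappa\le\min\{m!,\ 2^{7m}\sqrt{m!}\}.$$

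*(b) If a fully symmetric objective function is a Morse function at $C$, then $\kappa\ge\sqrt{m!}$. If in addition $m=n$, then $\kappa\ge2^{\lfloor m/1536\rfloor}\sqrt{m!}$.*

The proof of Theorem 2 also gives the following statement.

**Corollary.** *The least number of critical points of a Morse function on $X_m$ and the sum of the mod 2 Betti numbers of $X_m$ both lie between $2^{\lfloor m/1536\rfloor}\sqrt{m!}$ and $2^{7m}\sqrt{m!}$.*

For $m=n\to\infty$ and $Z=2^mm!$, the results compare as follows.

| objective function | critical points |
|---|---|
| traditional, with weight factors | $Z$ |
| best regular function, case SA | $Z^{3/2+o(1)}$ |
| best regular function, case SI | $Z^{2+o(1)}$ |
| Möller (2020a,b) | infinitely many |

## 5 Reduction to Square Weight Matrices

Suppose that $f_m$ is a Morse function on $O(m)$ which is constant on classes, has $c$ critical classes, and has exactly the signed permutation matrices as local maxima.

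The Morse–Bott function of **Lemma 2** on $\mathrm{St}(n,m)$ has $\binom nm$ copies of $O(m)$ as its critical set. We place $f_m$ on each copy. **Lemma 1** gives a $B_m$-invariant Morse function $f$ with $\binom nmc$ critical classes. Its local maxima form the class of $\binom{I_m}{0}$. Hence
$$J(W,C)=f(V^TW) \tag{2}$$
is regular with $\kappa=c$. It remains to deal with the signs of the columns of $V$.

In case SI we construct $f_m$ with $f_m(\Xi A)=f_m(A)$. **Lemma 1** preserves this invariance, so (2) does not depend on the signs and is isotropic. In case SA we fix the signs by $v_i^Tb>0$. In both cases (2) is smooth, since the eigenvectors locally depend smoothly on $C$ under assumption (1).

## 6 Construction for Special Case SI

### 6.1 Introduction

The rows of $A\in O(m)$, taken up to sign, form a flag. We therefore need a $B_m$-invariant Morse function on $\mathrm{Fl}(\mathbb R^m)$. We use two operations. **Lemma 3** splits the space into invariant summands. **Lemma 4** fixes the first line at a critical point of a function on the sphere and continues with the stabilizer of that line.

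The difficulty is that the stabilizers are not reflection groups. They can exchange many blocks of coordinates, and each such symmetry creates further critical points. We show that the exchanging group stays small, so that its total cost is a constant factor per coordinate.

### 6.2 Block Groups

Let $k\ge2$, let $E$ be the orthogonal sum of $q$ copies of $E_k$, and let $R=S_k^q$. A *block group of type $(k,q)$* is a finite orthogonal group $\Gamma$ on $E$ such that

- $R$ is a normal subgroup of $\Gamma$,
- every element of $\Gamma/R$ has order at most 2, and
- $\Gamma$ permutes the $q$ summands transitively.

We define
$$a_1=2,\qquad a_{2^j}=2^{((j+1)^2+2)/2^j}\,a_{2^{j-1}}\quad(j\ge1). \tag{3}$$
This sequence increases to $a=2^{14}$. A composition $\rho=(k_1,\dots,k_s)$ of $k$ is an ordered list of positive integers with sum $k$. It is *proper* if $s\ge2$. We define
$$g_1=1,\qquad \omega(\rho)=\prod_i(a\,g_{k_i}),\qquad g_k=\sum_{\rho\text{ proper}}\omega(\rho).$$

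**Claim.** *For a block group of type $(k,q)$, the number $q$ is a power of 2, and*
$$\nu(\Gamma,E)\le|R|\,(a_qg_k)^q. \tag{4}$$

*Proof.* We use induction on $\dim E$. We may assume $-I\in\Gamma$, since adjoining $-I$ preserves the three conditions and does not change the action on flags.

*Step 1: structure of $\Gamma$.* The reflections in $R$ are the transpositions. As $R$ is normal, $\Gamma$ permutes the roots $e_i-e_l$ of the summands. Let $K$ be the closed chamber in which the coordinates of each summand are non-increasing. The group $R$ permutes the chambers simply transitively, and each $R$-orbit of vectors meets $K$ exactly once. Thus $\Gamma=R\rtimes T$, where $T$ is the stabilizer of $K$. The group $T\cong\Gamma/R$ is an elementary abelian 2-group.

$T$ permutes the simple roots $e_i-e_{i+1}$, which form a basis of $E$. Joining non-orthogonal simple roots gives $q$ paths, and $T$ acts transitively on these paths. Hence $q=2^j$. Since $T$ is abelian, an element which fixes one path pointwise fixes all paths pointwise and is the identity. A path has at most two automorphisms, so $|T|\le2^{j+1}$. Every subgroup of $T$ is generated by $j+1$ elements, so $T$ has at most $2^{(j+1)^2}$ subgroups.

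*Step 2: the first line.* We apply **Lemma 4** to the function of **Lemma 6**, group the critical points into $R$-orbits, and drop the prefactor:
$$\frac{\nu(\Gamma,E)}{|R|}\le\sum_{x\in K\text{ critical}}\frac{\nu(\Gamma_x,x^\perp)}{|R_x|}. \tag{5}$$
Subscripts denote stabilizers. In each summand, the runs of equal coordinates of $x$ define a composition of $k$. By **Lemma 6**, these $q$ compositions determine $x$. At least one of them is proper, since $x\ne0$.

*Step 3: the remaining space.* The group $R_x$ is the product of the symmetric groups of the runs. If $rtx=x$ with $r\in R$ and $t\in T$, then $tx\in K$ lies in the $R$-orbit of $x$, so $tx=x$. Therefore $\Gamma_x=R_x\rtimes T_x$. We have
$$x^\perp=F\oplus\bigoplus_{\text{runs}}E_{k'},$$
where $k'$ is the length of the run and $F$ consists of the vectors in $x^\perp$ which are constant on each run.

On $F$, the group $\Gamma_x$ acts through commuting orthogonal involutions. Thus $F$ is an orthogonal sum of invariant lines, each with $\nu=1$. The runs of length at least 2 are permuted by $T_x$. On an orbit of $q'$ runs of length $k'$, the image of $\Gamma_x$ is a block group of type $(k',q')$, of smaller dimension. **Lemma 3** and the induction hypothesis give
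$$\frac{\nu(\Gamma_x,x^\perp)}{|R_x|}\le\prod_{\text{runs with }k'\ge2}a_{q'}\,g_{k'}. \tag{6}$$

*Step 4: summation.* Fix a subgroup $T'$ of $T$ and consider the terms of (5) with $T_x=T'$. Since $T$ is abelian and transitive, all orbits of $T'$ on the summands have the same size $p$. The composition in one summand determines those in its orbit, and they agree with it up to reversal. So $x$ is determined by $q/p$ compositions.

In (6), a summand with a proper composition $\rho$ contributes at most $\omega(\rho)$. A summand consisting of a single run has $q'=p$ and contributes $a_pg_k$.

If $p=q$, all compositions are proper, and the terms sum to at most $\sum_\rho\omega(\rho)^q\le g_k^q$. If $p<q$, they sum to at most
$$\Big[(a_pg_k)^p+\sum_{\rho\text{ proper}}\omega(\rho)^p\Big]^{q/p}\le(2^{1/p}a_pg_k)^q\le(2^{2/q}a_{q/2}\,g_k)^q.$$
The last step is an equality for $p=q/2$ and otherwise follows from $2^{1/p}a_p\le a_{2p}\le a_{q/2}$.

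By (3), both bounds are at most $2^{-(j+1)^2}(a_qg_k)^q$. Summing over the subgroups $T'$ proves (4). ∎

Unfolding the recursion, $g_k$ is a sum over plane rooted trees with $k$ leaves in which every inner vertex has at least two children. Each edge contributes a factor $a$. Such a tree has at most $2k-2$ edges, and there are at most $4^e$ plane rooted trees with $e$ edges. Hence $g_k\le2(4a)^{2k-2}$, and (4) with $q=1$ gives
$$\nu(S_k,E_k)\le k!\,2^{32k}. \tag{7}$$
This also holds for $k=1$.

### 6.3 Signed Permutations

Let $\nu_m^*$ be defined like $\nu(B_m,\mathbb R^m)$, but admitting only functions whose local maxima are exactly the flags of coordinate axes. We have $\nu_0^*=1$.

We apply the construction of **Lemma 4** to $\sum_ix_i^4$. By **Lemma 5**(a), this function has $\binom mk2^k$ critical points with $k$ non-zero entries. Their stabilizer acts on $x^\perp$ as $S_k\times B_{m-k}$ on $E_k\oplus\mathbb R^{m-k}$.

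For $k=1$ we use a function attaining $\nu_{m-1}^*$ on the fiber. For $k\ge2$ we use **Lemma 3** and (7). Only the points with $k=1$ are local maxima on the sphere. By **Lemma 1**, the local maxima of the resulting function are therefore exactly the flags of coordinate axes. We obtain
$$\nu_m^*\le\frac1{2m}\sum_{k=1}^m\binom mk2^k\,k!\,2^{32k}\,\nu_{m-k}^*.$$
Induction gives $\nu_m^*\le2^{32m}\,2^mm!$.

The function has $m!\,\nu_m^*$ critical flags. Each flag corresponds to $2^m$ matrices, and each class contains $2^mm!$ matrices. The pullback $f_m$ to $O(m)$ thus has $\nu_m^*\le2^{33m}m!$ critical classes. With section 5, this proves Theorem 1(a).

## 7 Construction for Special Case SA

We need a Morse function on $X_m$ with a single local maximum. Since $X_m$ is connected, a diffeomorphism then moves this maximum to the class of $I_m$, and section 5 applies.

### 7.1 A Function with $m!$ Critical Classes

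The first step follows chains of stabilizers, in the spirit of the cell complexes of De Concini and Salvetti (2000).

Let $R$ be a product of groups $S_k$ and $B_k$, acting on the sum $E$ of the corresponding spaces $E_k$ and $\mathbb R^k$. We omit summands of dimension zero and put $d=\dim E$. On the unit sphere of the $i$-th summand, of dimension $d_i-1$, **Lemma 5** provides an invariant Morse function with exactly one critical orbit of each index $0,\dots,d_i-1$.

Let $x^{(i)}$ be the component of $x$ in the $i$-th summand. The function $\sum_ii\,\|x^{(i)}\|^2$ on the unit sphere of $E$ is Morse–Bott. Its critical manifolds are the spheres of the summands, with normal indices $d_1+\dots+d_{i-1}$. **Lemma 1** therefore gives an $R$-invariant Morse function on the sphere of $E$ with exactly one critical orbit of each index $0,\dots,d-1$. By **Lemma 5**, the pair $(R_x,x^\perp)$ at each critical point is again of the form just considered.

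Now consider the manifold of ordered orthonormal bases of $E$. It fibers over the sphere by the first vector, and the fiber over $x$ consists of the orthonormal bases of $x^\perp$. Induction and **Lemma 1** give an $R$-invariant Morse function whose numbers $c_i$ of critical orbits of index $i$ satisfy
$$\sum_ic_it^i=\prod_{l=1}^d(1+t+\dots+t^{l-1}).$$

For $R=B_m$ this is a Morse function on $X_m$ with $m!$ critical points. With $D=\dim X_m=m(m-1)/2$, it satisfies
$$c_D=1,\qquad c_i=c_{D-i}\le m^i. \tag{8}$$
This proves Theorem 2(a) for $m\le4$.

### 7.2 Homology with Local Coefficients

For a closed manifold $Y$ and a prime $p$, we put
$$\beta_p(Y)=\sup_{\mathcal L}\frac{\dim H_*(Y;\mathcal L)}{\operatorname{rank}\mathcal L},$$
where $\mathcal L$ runs over the local systems of $\mathbb F_p$-vector spaces of constant, finite, positive rank. We show that for all $p$
$$\beta_p(X_m)\le(512\,m)^{m/2}. \tag{9}$$

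The manifolds $X_0$ and $X_1$ are points. Let $m\ge2$. By **Lemma 5**(a), the function $\sum_jA_{1j}^4$ is Morse–Bott on $X_m$, with critical manifolds $Z_1,\dots,Z_m$. Here $Z_k$ is the space of linear isometries $E_k\oplus\mathbb R^{m-k}\to\mathbb R^{m-1}$ modulo $S_k\times B_{m-k}$. Restricting an isometry to $E_k$ gives a fiber bundle
$$X_{m-k}\longrightarrow Z_k\longrightarrow\mathrm{St}(m-1,k-1)/S_k.$$
The base is connected, also for $k=m$, where a transposition exchanges the two components of $O(m-1)$. **Lemma 8** and **Lemma 9** give
$$\beta_p(X_m)\le\sum_{k=1}^m(128\,m)^{k/2}\,\beta_p(X_{m-k}).$$
By induction, the right-hand side is at most $(512m)^{m/2}\sum_{k\ge1}2^{-k}$. This proves (9).

### 7.3 Cancellation of Critical Points

Let $m\ge5$, so that $D\ge10$. The fundamental group of $X_m$ is finite, since $SO(m)$ is a finite cover. We apply **Lemma 11** to the function of section 7.1, with $\beta=(512m)^{m/2}$.

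No number $c_i$ increases. The new function therefore has one local maximum and at most $m!$ critical points. By (8) and (9), its number of critical points is also at most
$$8m^3+D(3\beta+6)\le5m^2(512m)^{m/2}\le3^m(512e)^{m/2}\sqrt{m!}\le2^{7m}\sqrt{m!},$$
where we used $m^m\le e^mm!$. This proves Theorem 2(a).

## 8 Lower Bounds

For $N=2^j$, let $H_N$ be the Sylvester–Hadamard matrix with entries $N^{-1/2}(-1)^{u\cdot v}$, where $u,v\in\mathbb F_2^j$. Hadamard matrices already appear as examples of critical points in Möller (2020a). For each $s\in\mathbb F_2^j$, multiplying row $u$ by $(-1)^{u\cdot s}$ only permutes the columns of $H_N$.

### 8.1 Special Case SI

For isotropic $J$, the function $f(A)=J(VA,C)$ satisfies $f(\Xi A)=f(A)$, since $V\Xi V^T$ commutes with $C$. We write $m$ as a sum of distinct powers of 2. Let $A_0$ be block-diagonal with the corresponding blocks $H_N$, followed by $n-m$ zero rows.

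The class of $A_0$ is preserved by the sign patterns above in any one block, by negating a block, and by negating a zero row. These sign changes separate all rows. The orthogonal projection of the gradient onto the tangent space inherits the symmetries of $A_0$, so it vanishes by **Lemma 7**. The same holds after any signed permutation of the rows.

We count the resulting classes. There are $\binom nm$ choices of the non-zero rows. For each choice we obtain $2^mm!/z$ classes, where $z$ is the number of signed permutations of the $m$ non-zero rows which preserve the class of $A_0$.

Such a signed permutation preserves each block, since the block sizes differ. The entrywise product of four rows of $H_N$ is constant exactly if their labels sum to zero. The permutation of the labels preserves this relation and is therefore affine, which leaves at most $N^{j+1}$ choices. The signs are then determined by the image of the constant column, which leaves at most $2N$ choices.

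A block thus contributes at most $2^{(j+1)^2}$ to $z$. Hence $z\le2^{(1+\log_2m)^3}$, which proves Theorem 1(b).

### 8.2 Special Case SA

The number of critical classes of a fully symmetric Morse function is at least the sum of the mod 2 Betti numbers of $\mathrm{St}(n,m)/B_m$. If a finite 2-group acts smoothly on a closed manifold, this sum is at least the corresponding sum for the fixed set (Floyd, 1952; Bredon, 1972, ch. III). It is therefore at least the number of isolated fixed points.

We label the rows by the binary expansions $u$ of $0,\dots,n-1$ and use the group of sign matrices $\operatorname{diag}((-1)^{u\cdot s})$. This group separates the rows. By **Lemma 7**, every fixed class with exactly $m$ non-zero rows is isolated in the fixed set.

Choose $m$ rows and partition them into singletons and pairs. Placing $H_1$ and $H_2$ on the parts gives a fixed class, and different partitions give different classes. Their number is the number $\iota_m$ of involutions in $S_m$, including the identity. Every permutation is a product of two involutions, so $\kappa\ge\iota_m\ge\sqrt{m!}$.

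For $m=n$ we also admit quadruples of rows whose labels sum to zero. Such a quadruple is an affine plane over $\mathbb F_2$. Placing $H_4$ on it in affine coordinates again gives a fixed class.

Let $t=\lfloor m/1536\rfloor$, which we may assume positive, and let $N$ be the power of 2 with $m/2<N\le m$. The first $N$ labels contain $N(N-1)(N-2)/24$ affine planes, and each label lies in a fraction $4/N$ of them. We choose $t$ disjoint planes one after another. At most $4t\le N/8$ labels are ever used, so at least half of the planes remain available. Each step thus has at least $N^3/96\ge m^3/768$ choices. The remaining rows are partitioned into singletons and pairs. The number of fixed classes is at least
$$\frac{(m^3/768)^t}{t!}\sqrt{(m-4t)!}\ \ge\ \frac{(m/768)^t}{t!}\sqrt{m!}\ \ge\ 2^t\sqrt{m!}.$$
This proves Theorem 2(b). As we have bounded the sum of the Betti numbers from below, the Corollary follows with section 7.

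## 9 Derivation of Symmetric PCA Learning Rules

Let $J$ be one of the functions (2), and let $M=\partial J/\partial W$ for a smooth extension of $J$ off the manifold. Its gradient in the canonical metric (Edelman et al., 1998) gives the fully symmetric rule
$$\tau\dot W=M-WM^TW.$$
This is the gradient flow of a Morse function on a closed manifold. Every trajectory converges, and the stable manifolds of the non-maxima have measure zero. The rule therefore converges to the principal eigenvectors from almost every orthonormal initial matrix. All its fixed points on the manifold are hyperbolic.

Formula (2) contains the eigenvectors. In case SI they can be eliminated: on any compact set of matrices $C$ satisfying (1), Theorem 1(a) holds with a *polynomial* in the entries of $W$ and $C$.

To see this, enlarge the compact set so that it is invariant under rotations. Approximate $J$ and its first two derivatives uniformly by a polynomial, and average the polynomial over $O(n)\times B_m$. If the approximation is close enough, each critical point is replaced by exactly one nearby non-degenerate critical point of the same index, and no others appear. The class of $(v_1,\dots,v_m)$ remains critical by **Lemma 7**, so the local maxima do not move.

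## 10 Unresolved Issues

### 10.1 Major Issues

The bases of the exponential factors are not determined. In case SA we have shown that an exponential factor is necessary only for $m=n$.

We give no bound on the degree of the polynomial in section 9, and the function in section 7.3 is not explicit. It is open whether functions of low degree, which a network could evaluate cheaply, come close to our bounds.

We make no claim about convergence speed, in particular when eigenvalues approach each other.

### 10.2 Minor Issues

The constants 33, 7 and 1536 were chosen for short proofs. The bounds are therefore mainly of asymptotic interest.

We only consider orthonormal weight matrices and averaged learning rules.

## 11 Conclusion

The infinite critical sets of Möller's objective function are not forced by full symmetry. For distinct eigenvalues, there are fully symmetric objective functions with the correct local maxima and with finitely many critical points, all non-degenerate. Up to factors exponential in $m$, the smallest possible overhead over the traditional function is $m!$ for isotropic functions. A single anchor vector in general position, although it does not distinguish between the units, lowers the overhead to $\sqrt{m!}$ up to such a factor, and no fully symmetric Morse function has an overhead below $\sqrt{m!}$.

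## A Lemmata

### A.1 Invariant Morse Functions

The first lemma is the standard perturbation of a Morse–Bott function (see Austin and Braam, 1995), carried out invariantly.

**Lemma 1.** *Let a finite group act smoothly on a closed manifold. Let $h$ be an invariant Morse–Bott function with critical set $Z$, and $g$ an invariant Morse function on $Z$. Then there is an invariant Morse function whose critical points are exactly those of $g$. The index of such a point is its index for $g$ plus the normal index of $h$. In particular, it is a local maximum exactly if it is one for both $g$ and $h$.*

*Proof.* Choose an invariant metric and a tubular neighborhood of $Z$ with projection $\mathrm{pr}$. Take it so thin that the restriction of $h$ to each normal disc is critical only at the center. Let $\chi$ be an invariant cutoff function, supported in this neighborhood and equal to 1 near $Z$. Put $f=h+\varepsilon\chi\cdot(g\circ\mathrm{pr})$.

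Near $Z$, the derivative of $f$ along the normal discs is that of $h$, so it vanishes only on $Z$. Away from $Z$, the differential of $h$ is bounded away from zero, so $f$ has no critical point there for small $\varepsilon>0$. On $Z$, the critical points of $f$ are those of $g$. Their Hessian is the direct sum of the normal Hessian of $h$ and $\varepsilon$ times the Hessian of $g$. ∎

If the group permutes several pieces of $Z$, it suffices to specify $g$ on one piece of each orbit, invariantly under the stabilizer of that piece. We also use that the pullback of a Morse–Bott function under a submersion is Morse–Bott, with the same normal indices.

**Lemma 2.** *Let $N=\operatorname{diag}(n,n-1,\dots,1)$. The function $h(A)=\operatorname{tr}(A^TNA)$ on $\mathrm{St}(n,m)$ is Morse–Bott and invariant under $A\mapsto\Xi AP$. Its critical set consists of the matrices with exactly $m$ non-zero rows, which form $\binom nm$ copies of $O(m)$. Only the copy on the first $m$ rows consists of local maxima.*

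*Proof.* The function depends only on the column space of $A$. This space is critical exactly if it is invariant under $N$, that is, spanned by coordinate axes $e_j$ with $j$ in a set $I$. Tilting each $e_j$ by $\sum_{k\notin I}y_{kj}e_k$ changes $h$ to second order by $\sum_{j,k}(N_{kk}-N_{jj})y_{kj}^2$. This form is non-singular, and it is negative definite only for $I=\{1,\dots,m\}$. ∎

### A.2 Flag Manifolds

**Lemma 3.** *If $E$ is the orthogonal sum of $\Gamma$-invariant subspaces $E^{(i)}$, then $\nu(\Gamma,E)\le\prod_i\nu(\Gamma,E^{(i)})$.*

*Proof.* It suffices to treat $E=E'\oplus E''$, with $d=\dim E$ and $d'=\dim E'$. To an orthonormal basis $(u_i)$ of $E$, assign the matrix of its scalar products with a fixed orthonormal basis of $E'$. This map is a submersion onto $\mathrm{St}(d,d')$.

The pullback of the function in Lemma 2 is $\sum_iN_{ii}\|\mathrm{pr}_{E'}u_i\|^2$. It descends to a $\Gamma$-invariant Morse–Bott function on $\mathrm{Fl}(E)$. Its critical set consists of $\binom d{d'}$ invariant copies of $\mathrm{Fl}(E')\times\mathrm{Fl}(E'')$. On each copy we take the sum of optimal functions on the two factors and apply Lemma 1. ∎

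**Lemma 4.** *Let $-I\in\Gamma$ and $d=\dim E\ge1$. If $\phi$ is a $\Gamma$-invariant Morse function on the unit sphere of $E$, then*
$$\nu(\Gamma,E)\le\frac1{2d}\sum_{x\text{ critical for }\phi}\nu(\Gamma_x,x^\perp).$$

*Proof.* Evaluating $\phi$ on the first line of a flag gives an invariant Morse–Bott function. Its critical set has one piece $\mathrm{Fl}(x^\perp)$ for each critical pair $\pm x$. The stabilizer of this piece is $\pm\Gamma_x$, and $-I$ acts trivially on flags. We apply Lemma 1 and divide by $d!$. ∎

### A.3 Functions on Spheres

**Lemma 5.** *(a) On the unit sphere of $\mathbb R^k$, the function $\sum_ix_i^4$ is Morse. For each $l=1,\dots,k$ it has one critical $B_k$-orbit, consisting of the vectors with $l$ entries $\pm l^{-1/2}$ and all other entries zero. The index is $k-l$. The stabilizer acts on $x^\perp$ as $S_l\times B_{k-l}$ on $E_l\oplus\mathbb R^{k-l}$.*

*(b) On the unit sphere of $E_k$, $k\ge2$, the function $\sum_ix_i^3$ is Morse. For each $l=1,\dots,k-1$ it has one critical $S_k$-orbit, of index $k-l-1$. The stabilizer acts on $x^\perp$ as $S_l\times S_{k-l}$ on $E_l\oplus E_{k-l}$.*

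*In both cases there are no other critical points.*

*Proof.* (a) The Lagrange condition $4x_i^3=\sigma x_i$ gives the stated points, with $\sigma=4/l$. The Hessian is the restriction of $\operatorname{diag}(12x_i^2-\sigma)$ to $x^\perp$. It equals $8/l$ on $E_l$ and $-4/l$ on $\mathbb R^{k-l}$.

(b) The Lagrange condition $3x_i^2=\sigma x_i+\sigma'$ holds exactly if the coordinates take two values $y>0>y'$. The number $l$ of coordinates equal to $y$ determines both values, and $\sigma=3(y+y')$. The Hessian is the restriction of $\operatorname{diag}(6x_i-\sigma)$. It equals $3(y-y')$ on $E_l$ and $-3(y-y')$ on $E_{k-l}$. ∎

**Lemma 6.** *Let $E$ be the sum of $q$ copies of $E_k$, $k\ge2$. There is a Morse function on the unit sphere of $E$ which is invariant under all orthogonal maps permuting the roots, and whose critical points are determined by the signs of the differences $x_i-x_l$ within the summands.*

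*Proof.* Let $\psi$ be smooth and even, with $\psi''\ge0$ supported in $[-1,1]$, non-increasing on $[0,1]$, and of integral 2. Then $\psi'(t)=1$ for $t\ge1$, $\psi'(t)\ge t$ on $[0,1]$, and $\psi''(0)\ge1$. With $\varepsilon=1/(qk^2)$, put
$$\phi(x)=\sum_{i<l}\varepsilon\,\psi\big((x_i-x_l)/\varepsilon\big).$$
Here and below, pairs of indices belong to the same summand. This function has the required invariance.

Its gradient $G_i=\sum_l\psi'((x_i-x_l)/\varepsilon)$ lies in $E$. At a critical point on the sphere we have $G=\sigma x$, where
$$0<\sigma=\sum_{i<l}(x_i-x_l)\,\psi'\big((x_i-x_l)/\varepsilon\big)<qk^2=1/\varepsilon.$$

Suppose that $0<t=x_i-x_l\le\varepsilon$. Monotonicity of $\psi'$ gives $\sigma t=G_i-G_l\ge2\psi'(t/\varepsilon)\ge2t/\varepsilon$, a contradiction. All non-zero differences therefore exceed $\varepsilon$ in absolute value. Hence $G_i=\sum_l\operatorname{sign}(x_i-x_l)$, and $x=G/\|G\|$ is determined by the signs.

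The Hessian on $x^\perp$ is
$$\xi\mapsto\frac{\psi''(0)}\varepsilon\sum_{i<l,\ x_i=x_l}(\xi_i-\xi_l)^2-\sigma\|\xi\|^2.$$
On the space $E_{k'}$ of a maximal set of $k'$ equal coordinates, its eigenvalue is $k'\psi''(0)/\varepsilon-\sigma>0$. On the orthogonal complement of these spaces in $x^\perp$, its eigenvalue is $-\sigma<0$. ∎

### A.4 Sign Symmetries

The next lemma verifies the hypothesis of the principle of Michel (1971) in our setting.

**Lemma 7.** *Let $A\in\mathrm{St}(n,m)$ have exactly $m$ non-zero rows, and let $\Delta$ be tangent at $A$. Suppose that for all $i\ne l$ there are $\Xi$ and $P\in B_m$ with $\Xi_{ii}\ne\Xi_{ll}$, $\Xi AP=A$ and $\Xi\Delta P=\Delta$. Then $\Delta=0$.*

*Proof.* The matrix $Y=\Delta A^T$ satisfies $\Xi Y\Xi=Y$ for all these $\Xi$, so it is diagonal. We have $\Delta=YA$. The matrix $A^T\Delta=A^TYA$ is symmetric and, by tangency, skew-symmetric, so it vanishes. The non-zero rows of $A$ form an invertible matrix. Hence $Y$ vanishes on these rows, and $\Delta=0$. ∎

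### A.5 Homology

**Lemma 8.** *For closed manifolds the following holds.*

*(a) If $Y$ is a fiber bundle with fiber $F$ and connected base $Z$, then $\beta_p(Y)\le\beta_p(F)\,\beta_p(Z)$.*

*(b) If a Morse–Bott function on $Y$ has critical manifolds $Z_i$, each of constant normal index, then $\beta_p(Y)\le\sum_i\beta_p(Z_i)$.*

*(c) If $Y'\to Y$ is a covering of degree prime to $p$, then $\beta_p(Y)\le\beta_p(Y')$.*

*Proof.* (a) The Serre spectral sequence has $E^2_{s,t}=H_s(Z;H_t(F;\mathcal L))$, and each $H_t(F;\mathcal L)$ is a local system on $Z$.

(b) Passing $Z_i$ attaches its negative disc bundle (Bott, 1954). By the Thom isomorphism, the relative homology is a shift of the homology of $Z_i$ with coefficients in $\mathcal L$, twisted by a local system of rank one.

(c) The transfer followed by the projection is multiplication by the degree, so the transfer is injective. ∎

**Lemma 9.** *Let $m\ge2$ and $1\le k\le m$. Let $S_k$ act on the manifold $Y=\mathrm{St}(m-1,k-1)$ of linear isometries $E_k\to\mathbb R^{m-1}$. Then $\beta_p(Y/S_k)\le(128\,m)^{k/2}$ for all primes $p$.*

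*Proof.* The action is free. Let $U$ be a Sylow $p$-subgroup of $S_k$. By Lemma 8(c), it suffices to bound $\beta_p(Y/U)$. Since $Y$ is an iterated bundle of $k-1$ spheres, Lemma 8(a) gives $\beta_p(Y)\le2^k$.

The spectral sequence of the covering $Y\to Y/U$ has $E^2_{s,t}=H_s(U;H_t(Y;\mathcal L))$ (Brown, 1982, ch. VII). Only terms with $s\le\dim Y\le km$ can survive. Every finite $\mathbb F_pU$-module has a filtration with trivial one-dimensional quotients. Put $h_U(z)=\sum_s\dim H_s(U;\mathbb F_p)\,z^s$ and $z=1-1/m$. Since $z^{-m}\le4$, we obtain
$$\beta_p(Y/U)\le2^k\sum_{s\le km}\dim H_s(U;\mathbb F_p)\le2^kz^{-km}h_U(z)\le8^kh_U(z).$$
It remains to show $h_U(z)\le(2m)^{k/2}$. For the cyclic group of order $p$, the series equals $1/(1-z)=m$.

For odd $p$, we have $|U|=p^e$ with $e\le k/(p-1)\le k/2$. Applying the Lyndon–Hochschild–Serre spectral sequence repeatedly to a central subgroup of order $p$ gives $h_U(z)\le m^e$.

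For $p=2$, the group $U$ is a product of groups $U_j$, one for each term $2^j$ of the binary expansion of $k$. Here $U_0$ is trivial and $U_{j+1}=U_j\wr C_2$. As in Nakaoka (1961), the $C_2$-module $H_*(U_j)\otimes H_*(U_j)$ splits into a free summand for each unordered pair of distinct basis elements and a trivial summand for each basis element. The same spectral sequence gives
$$h_{U_{j+1}}(z)\le\tfrac12h_{U_j}(z)^2+\frac{h_{U_j}(z^2)}{1-z}\le\tfrac12h_{U_j}(z)^2+m\,h_{U_j}(z).$$
Starting from $h_{U_1}(z)=m$, induction gives $h_{U_j}(z)\le\frac12(2m)^{2^{j-1}}$ for $j\ge1$. Multiplying over the binary expansion of $k$ completes the proof. ∎

### A.6 Cancellation

The idea of bounding ranks of free complexes over a finite group by homology with simple coefficients is due to Swan (1965). For its counterpart in Morse theory, see Sharko (1993). We prove the version needed here. An element of a free module is *unimodular* if some linear form maps it to 1.

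**Lemma 10.** *Let $\pi$ be a finite group and $\partial:F'\to F$ a homomorphism of finitely generated free left $\mathbb Z\pi$-modules. Suppose that $\operatorname{rank}(L\otimes\partial)\ge2\dim L$ for every prime $p$ and every simple right $\mathbb F_p\pi$-module $L$. Then the image of $\partial$ contains a unimodular element of $F$.*

*Proof.* We write the elements of $F=(\mathbb Z\pi)^c$ as rows. A tuple of $l$ rows is *good at $p$* if its matrix defines a surjection $(\mathbb F_p\pi)^c\to(\mathbb F_p\pi)^l$ on columns. The cokernel over $\mathbb Z\pi$ is a finitely generated abelian group. A tuple which is good at one prime is therefore good at all but finitely many primes, and a row which is good at all primes is unimodular.

By Nakayama's lemma, goodness at $p$ can be tested in the simple quotient rings of $\mathbb F_p\pi$. Such a ring consists of the $s\times s$ matrices over a finite field. A row becomes an $s\times sc$ matrix, and the test is that the stacked matrix of the tuple has rank $ls$. The image of $\partial$ becomes the set of all matrices whose rows lie in a certain subspace. By assumption, this subspace has dimension at least $2s$. By the Chinese remainder theorem, an element of the image can be prescribed independently in finitely many of these quotients.

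Choose $u$ in the image which is good at 2. Let $\Sigma$ be the finite set of primes at which $u$ is not good. Choose $u'$ in the image which is good at all primes in $\Sigma$ and for which $(u,u')$ is good at 2. Let $\Sigma'\supseteq\Sigma$ be the finite set of primes at which $(u,u')$ is not good. Consider
$$\Big(\prod_{p\in\Sigma}p\Big)u+\Big(\prod_{p\in\Sigma'\setminus\Sigma}p\Big)u'.$$
Modulo $p\in\Sigma$, this row is a unit multiple of $u'$. Modulo $p\in\Sigma'\setminus\Sigma$, it is a unit multiple of $u$. Modulo any other prime, it is a combination of a good pair with unit coefficients. It is thus good at all primes. ∎

We use the following published facts for a closed connected smooth manifold of dimension $D\ge7$ with finite fundamental group $\pi$. The first two belong to the handle calculus behind the s-cobordism theorem (Kervaire, 1965; Lück, 2002, ch. 1). The third is the stable range theorem of Bass (1964).

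1. Morse functions correspond to handle decompositions, ordered by index, with the same numbers for each index. The $i$-handles form a basis of the module $F_i$ in a free $\mathbb Z\pi$-complex which computes homology with local coefficients.
2. For $3\le i\le D-3$, every elementary change of basis of $F_i$ is realized by handle slides. For $4\le i\le D-3$, if the boundary of a basis element of $F_i$ is a basis element of $F_{i-1}$, then the two handles can be cancelled.
3. For $c\ge3$, the group generated by the elementary matrices acts transitively on the unimodular elements of $(\mathbb Z\pi)^c$.

**Lemma 11.** *Let $X$ be such a manifold, with $\beta_p(X)\le\beta$ for all $p$. Suppose that $X$ has a Morse function with $c_i$ critical points of index $i$. Then it has a Morse function with $c_i'\le c_i$ critical points of each index $i$, and with $c_i'\le3\beta+6$ for $4\le i\le D-4$.*

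*Proof.* Among the handle decompositions with $c_i'\le c_i$ for all $i$, choose one with the fewest handles. Let $\partial_i:F_i\to F_{i-1}$ be its boundary maps. For a simple $\mathbb F_p\pi$-module $L$, put
$$r_i(L)=\frac{\operatorname{rank}(L\otimes\partial_i)}{\dim L},\qquad b_i(L)=\frac{\dim H_i(X;L)}{\dim L}.$$
Then
$$c_i'=b_i(L)+r_i(L)+r_{i+1}(L). \tag{10}$$
Thus $r_i(L)$ is an alternating sum of the numbers $c_l'-b_l(L)$ with $l<i$. Since $\sum_lb_l(L)\le\beta$, any two simple modules, possibly for different primes, satisfy
$$|r_i(L)-r_i(L')|\le2\beta. \tag{11}$$

Let $4\le i\le D-3$, and suppose that $r_i(L)\ge3$ for all $L$. Then $c_i',c_{i-1}'\ge3$. By Lemma 10 there is $u\in F_i$ such that $\partial_iu$ is unimodular, and then $u$ is unimodular as well. By facts 2 and 3, handle slides turn $u$ and $\partial_iu$ into basis elements, and the two handles cancel. This contradicts minimality.

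Hence for each $4\le i\le D-3$ there is a simple module $L_i$ with $r_i(L_i)<3$. For $4\le i\le D-4$, inequality (11) gives $r_{i+1}(L_i)<3+2\beta$. Equation (10) with $L=L_i$ now yields $c_i'\le3\beta+6$. ∎
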